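\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\Wl}{\mathcal W_{\ell oc}}
\newcommand{\ud}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
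\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}
\renewcommand{\theproblem}{\Alph{problem}}
\numberwithin{equation}{section}

\title[Controller vs.\ stopper games with rough data]{Variational inequalities with rough data\\ for zero-sum singular-controller vs.\ stopper games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{91A05, 91A15, 60G40, 93E20, 49J40, 35K55}
\keywords{zero-sum stochastic games, singular control, optimal stopping, gradient constraints, measurable coefficients, Sobolev regularity, penalisation}

\begin{document}

\begin{abstract}
We study finite-horizon zero-sum games between a stopper and a player who exerts singular control on a locally non-degenerate diffusion in $\R^d$. For differentiable data, Bovo, De Angelis and Issoglio identified the value with the maximal $W^{1,2,p}_{\ell oc}$ solution of a variational inequality with an obstacle and a gradient constraint, and found an optimal stopping rule. We reach the same conclusions when the drift and the running payoff are only Borel, the diffusion matrix is only continuous in space (uniformly in time), and the stopping payoff is in $W^{1,2,p}_{\ell oc}$, $p>d+2$. The game is in weak formulation and the stopper observes the controlled path. Besides sign, growth and compatibility conditions, we need one-sided bounds on the derivatives of the squared cost of control. We also need either that this cost is positive and does not decay too fast, or that the data depend on time as in the earlier theorem. Examples show that neither of the last two hypotheses can be deleted.
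\end{abstract}

\maketitle

\section{Introduction}
Two players observe, up to a finite time $T$, a process in $\R^d$ that evolves according to
\[
\ud X_s=b(s,X_s)\,\ud s+\sigma(s,X_s)\,\ud W_s+n_s\,\ud\nu_s .
\]
The controller selects the unit vector $n_s$ and the non-decreasing process $\nu$, and the stopper selects the time at which play ends. The controller then pays the stopper a terminal amount $g$, the time integral of a running payoff $h$, and a price $f$ for each unit of control used. Let $\cL$ be the generator of the uncontrolled diffusion, let $r\ge0$ be the discount rate and put $\cP=\partial_t+\cL-r$. The equations associated with the game are
\begin{equation}\label{eq:VI}
\begin{aligned}
&\min\big\{\max\{\cP u+h,\;g-u\},\;f-|\nabla u|\big\}=0,\\
&\max\big\{\min\{\cP u+h,\;f-|\nabla u|\},\;g-u\big\}=0,
\end{aligned}
\end{equation}
with $u(T,\cdot)=g(T,\cdot)$. Bovo, De Angelis and Issoglio \cite[Thm.~3.3]{BDI} proved that the value is the maximal solution of \eqref{eq:VI} in $W^{1,2,p}_{\ell oc}$, and that it is optimal to stop when the value first equals $g$. They take $b$ and $\sigma$ of class $C^1$ and independent of time, $h$ with a H\"older continuous gradient, and $g$ and $f^2$ in the parabolic Schauder class. They also ask that $f$ be non-increasing in time, that $g$ and $h$ increase at a bounded rate in time, and that $\cP g+h$ be bounded from below.

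The $W^{1,2,p}$ theory of the linear equation $\cP u+h=0$ needs no derivative of $b$, $\sigma$ or $h$. We show that the same is true of the game. In Theorem \ref{thm:main} the functions $b$ and $h$ are Borel, $\sigma\sigma^\top$ is continuous in space uniformly in time, and $g$ belongs to the Sobolev space in which the solution is sought. This is the setting of the Stroock--Varadhan theory of diffusions, and accordingly the game is posed in weak form. From \cite{BDI} we keep local ellipticity, linear growth of $b$ and $\sigma$, non-negativity of the payoffs, quadratic growth of $g$ and $h$, and the inequality $|\nabla g|\le f$. The smoothness of $f^2$ is relaxed to local upper bounds on $\partial_tf^2$ and $D^2f^2$. The lower bound on $\cP g+h$ and the growth condition on $f$ are removed.

One further hypothesis is needed, and it can be met in two ways. If $f$ is positive and does not decay too fast, for instance if $f\ge c/(1+|x|)$, no monotonicity in time is required and $b$, $\sigma$, $h$ may depend on time in a merely measurable way. If instead $f$ vanishes somewhere or decays fast, we keep the conditions of \cite{BDI} on the dependence on time. Thus the theorem covers all the data allowed in \cite{BDI}. As a by-product, the solution of \eqref{eq:VI} with quadratic growth is unique when $f$ is comparable to $(1+|x|)^\gamma$ for some $\gamma>-1$.

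The main task is the Sobolev estimate. Since the work of Evans \cite{Ev}, gradient constraints have usually been treated through the equation $\cP u+h=\psi_\eps(|\nabla u|^2-f^2)$ and its variants; see \cite{Zhu,Hy,HM,BDI}. The penalty $\psi_\eps$ is bounded by Bernstein's method, which differentiates the equation and therefore the data. Away from the obstacle we use instead
\begin{equation}\label{eq:idea}
\min\Big\{\cP u+h,\ \ \partial_tu+G(t,x,D^2u)-ru-\tfrac1\eps\big(|\nabla u|^2-f^2\big)\Big\}=0 .
\end{equation}
Here $G$ is a concave operator which is smooth in $x$ and which, up to a constant, lies just below the second-order part of $\cL$. Wherever the penalty is large the second entry is the smaller one, so Bernstein's method never meets $b$, $\sigma$ or $h$. Since $G$ is close to a linear operator, linear $L^p$ theory is enough to solve \eqref{eq:idea} and to turn the bound on the penalty into a Sobolev bound. When the data are rough in time, $\partial_tu$ need not be bounded from above and a spatial cut-off does not close the estimate. In that case we localise with a function of the solution itself.

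The idea of pairing a rough operator with a smooth one that takes over where the quantity to be estimated is large appears in Krylov's cut-off equations \cite{Kr12}, where it serves to bound second derivatives. We are not aware of earlier $W^{1,2,p}$ estimates for equations like \eqref{eq:VI} with measurable $b,h$ and merely continuous $\sigma\sigma^\top$, even without the obstacle. Estimates with rough data are known for two neighbouring problems: the elastic-plastic torsion problem in divergence form (Brezis and Stampacchia \cite{BS}) and obstacle problems without gradient constraint (e.g., Byun et al.\ \cite{BLOP}).

Games of control and stopping were studied by Maitra and Sudderth \cite{MS} and Karatzas and Sudderth \cite{KS}, and with singular controls in dimension one by Hernandez-Hernandez et al.\ \cite{HSZ}. After \cite{BDI}, Bovo, De Angelis and Palczewski obtained a value and an optimal stopping rule when the control acts in some directions only \cite{BDP1} and when the noise is degenerate \cite{BDP2}. We do not treat those two situations. The paper \cite{BDP2} allows continuous payoffs, with Lipschitz coefficients and a non-increasing cost $f=f(t)$, but it does not give a variational inequality for the value. In dimension one, Bovo and De Angelis treated games on the half-line \cite{BD2} and constructed a saddle point \cite{BD1}, and Bovo and Milazzo \cite{BM} proved finer regularity of the value for smooth data with a convex structure.

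Section \ref{sec:not} fixes notation and recalls the linear theory. Section \ref{sec:set} describes the game and states Theorem \ref{thm:main}. The penalised problem is solved in Section \ref{sec:pen}, and the uniform estimates are derived in Section \ref{sec:unif}. Section \ref{sec:VI} proves the theorem and Section \ref{sec:ex} contains the two examples. Two technical lemmas are proved in the Appendix.

\section{Notation}\label{sec:not}
Fix integers $d\le d'$, a horizon $T>0$ and an exponent $p\in(d+2,\infty)$. For vectors and matrices $|\cdot|$ is the Euclidean norm and $\jb{\cdot}=(1+|\cdot|^2)^{1/2}$. For symmetric matrices $A:M=\mathrm{tr}(AM)$. Open balls are denoted by $B_R(x)$, with $B_R=B_R(0)$, and
\[
Q=[0,T]\times\R^d,\qquad Q_R=[0,T]\times\overline B_R .
\]
Open subsets of $Q$ are understood in the relative topology. The symbols $\nabla$ and $D^2$ refer to the variable $x$, and $\|\cdot\|_p$ is the norm of $L^p(Q)$.

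The space $W^{1,2,p}(D)$ consists of the functions $w$ with $w,\partial_tw,\nabla w,D^2w\in L^p(D)$. We set
\[
\cW=W^{1,2,p}(Q),\qquad \cW_0=\{w\in\cW: w(T,\cdot)=0\},\qquad \Wl=\bigcap_{R>0}W^{1,2,p}(Q_R).
\]
Since $p>d+2$, the space $W^{1,2,p}(Q_R)$ embeds compactly into $C^{0,1}(Q_R)$, the space of functions that are continuous together with their spatial gradient. If $w\in\cW$, then $w$ and $\nabla w$ tend to zero as $|x|\to\infty$, uniformly in $t$. We also recall that $\partial_tw$, $\nabla w$ and $D^2w$ vanish a.e.\ on $\{w=0\}$.

Let $\chi$ be a smooth probability density with compact support in $(0,T)\times B_1$. For $\delta\in(0,1)$ we mollify functions on $Q$ by
\begin{equation}\label{eq:moll}
\varphi^\delta(t,x)=\int\varphi\big((1-\delta)t+\delta s,\,x-\delta y\big)\chi(s,y)\,\ud s\,\ud y .
\end{equation}
Then $\varphi^\delta\in C^\infty(Q)$. As $\delta\to0$ it converges to $\varphi$ locally uniformly, in $L^q_{\ell oc}$ ($q<\infty$) or in $\Wl$, whenever $\varphi$ is continuous or belongs to the respective space.

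We use three facts about linear equations. A symmetric Borel matrix field $A$ is called $\theta$-elliptic if $\theta I\le A\le\theta^{-1}I$, where $\theta\in(0,1]$.
\begin{itemize}
\item[(L1)] There is $N(\theta)$, depending only on $\theta,d,p$ and non-increasing in $\theta$, such that
\[
\|D^2w\|_p\le N(\theta)\,\|\partial_tw+A:D^2w-\lambda w\|_p
\]
for all $\lambda\ge0$, all $w\in\cW_0$ and all $\theta$-elliptic $A$ depending only on $t$.
\item[(L2)] Let $A$ be $\theta$-elliptic on $Q$ and uniformly continuous in $x$, uniformly in $t$. For each $\lambda\ge0$ the operator $\partial_t+A:D^2-\lambda$ is an isomorphism from $\cW_0$ onto $L^p(Q)$. There is $C$ such that, for all large $\lambda$ and all $w\in\cW_0$,
\[
\|w\|_p+\|\nabla w\|_p\le C\lambda^{-1/2}\|\partial_tw+A:D^2w-\lambda w\|_p .
\]
\item[(L3)] Let $D=[t_0,t_0+\rho]\times\overline B_\rho(x_0)$, let $A$ be $\theta$-elliptic on $D$ and let $\beta$ be a bounded Borel vector field. If $w\in W^{1,2,p}(D)$ satisfies $\partial_tw+A:D^2w+\beta\cdot\nabla w\ge c$ a.e.\ for a constant $c>0$, then $w(t_0,x_0)<\max_Dw$.
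\end{itemize}
For (L1) and (L2) see \cite{Kr07} or \cite[Ch.~6]{Kr08}. Fact (L3) is the weak maximum principle for strong solutions \cite[Ch.~VII]{Li}, applied to $w-\gamma(|x-x_0|^2+t-t_0)$ with small $\gamma>0$.

\section{Setting and Main Results}\label{sec:set}
Fix $(t,x)\in Q$. An \emph{admissible control} $\pi\in\cA_{t,x}$ consists of a filtered probability space satisfying the usual conditions and of the following processes on $[t,T]$:
\begin{itemize}
\item a $d'$-dimensional Brownian motion $W$ with respect to the filtration;
\item a progressively measurable process $n$ with values in the unit sphere of $\R^d$;
\item an adapted, non-decreasing, right-continuous process $\nu$ with $\nu_{t-}=0$ and $\E[\nu_T^2]<\infty$;
\item an adapted c\`adl\`ag process $X$ with $X_{t-}=x$ and
\end{itemize}
\begin{equation}\label{eq:SDE}
X_s=x+\int_t^sb(l,X_l)\,\ud l+\int_t^s\sigma(l,X_l)\,\ud W_l+\int_{[t,s]}n_l\,\ud\nu_l,\qquad s\in[t,T].
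\end{equation}
Let $\mathcal T(\pi)$ be the set of $[t,T]$-valued stopping times of the filtration, and write $e_s=e^{-r(s-t)}$. For $\tau\in\mathcal T(\pi)$ the expected payoff is
\[
\cJ_{t,x}(\pi,\tau)=\E\Big[e_\tau g(\tau,X_\tau)+\int_t^\tau e_sh(s,X_s)\,\ud s+\int_{[t,\tau]}e_sf(s,X_s)\circ\ud\nu_s\Big].
\]
As in \cite{Zhu,BDI}, a jump is charged along the segment that it covers. That is, if $\nu^c$ is the continuous part of $\nu$ and $J$ is an interval,
\[
\int_J\varphi(s,X_s)\circ\ud\nu_s=\int_J\varphi(s,X_s)\,\ud\nu^c_s+\sum_{s\in J}\int_0^{\Delta\nu_s}\varphi(s,X_{s-}+\lambda n_s)\,\ud\lambda .
\]
A \emph{stopping rule} is a map $\vartheta$ from c\`adl\`ag paths to $[t,T]$ such that $\vartheta(X)\in\mathcal T(\pi)$ for every $\pi\in\cA_{t,x}$. The lower and upper values are
\begin{equation}\label{eq:values}
\underline v(t,x)=\sup_{\vartheta}\inf_{\pi\in\cA_{t,x}}\cJ_{t,x}(\pi,\vartheta(X)),\qquad
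\overline v(t,x)=\inf_{\pi\in\cA_{t,x}}\sup_{\tau\in\mathcal T(\pi)}\cJ_{t,x}(\pi,\tau).
\end{equation}
Clearly $\underline v\le\overline v$. When they agree, the common function $v$ is the value of the game. We work with \eqref{eq:VI} in the following form.

\begin{problem}\label{prb:A}
Find $u\in\Wl$ with $\sup_Q|u|/\jb x^2<\infty$ such that
\[
u\ge g\ \text{ and }\ |\nabla u|\le f\ \text{ on }Q,\qquad u(T,\cdot)=g(T,\cdot),
\]
\[
\cP u+h\ge0\ \text{ a.e.\ on }\cC=\{u>g\},\qquad \cP u+h\le0\ \text{ a.e.\ on }\cI=\{|\nabla u|<f\}.
\]
Here $\cP=\partial_t+\cL-r$, $\cL=a:D^2+b\cdot\nabla$ and $a=\frac12\sigma\sigma^\top$.\hfill$\blacksquare$
\end{problem}

\begin{assumption}[Controlled SDE]\label{ass:1}
The functions $b:Q\to\R^d$ and $\sigma:Q\to\R^{d\times d'}$ are Borel, and $|b|+|\sigma|\le D_1\jb x$ for some $D_1$. For each $R>0$ the matrix $a$ is $\theta_R$-elliptic on $Q_R$ for some $\theta_R\in(0,1]$, and
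\[
\omega_R(\delta):=\sup\big\{|a(t,x)-a(t,y)|:\ t\in[0,T],\ x,y\in\overline B_R,\ |x-y|\le\delta\big\}\to0\quad\text{as }\delta\to0 .
\]
\end{assumption}

\begin{assumption}[Payoffs]\label{ass:2}
The functions $f,g,h:Q\to[0,\infty)$ satisfy:
\begin{itemize}
\item[(i)] $h$ is Borel, $g\in\Wl$ and $f$ is continuous;
\item[(ii)] $g+h\le K_1\jb x^2$ for some $K_1$, and $|\nabla g|\le f$;
\item[(iii)] for each $R>0$ there is $L_R\ge0$ such that $\partial_tf^2\le L_R$ and $D^2f^2\le L_RI$ in the sense of distributions on $(0,T)\times B_R$.
\end{itemize}
\end{assumption}

\begin{assumption}[Alternative]\label{ass:3}
At least one of the following holds:
\begin{itemize}
\item[(A)] there is a non-negative $\varrho\in C^2(\R^d)$ with $\varrho(x)\to\infty$ as $|x|\to\infty$ and $|\nabla\varrho|<f$ on $Q$;
\item[(B)] $b$ and $\sigma$ do not depend on $t$, and for some $K_0\ge0$ the functions $f$, $g-K_0t$ and $h-K_0t$ are non-increasing in $t$.
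\end{itemize}
\end{assumption}

Condition (A) prevents the controller from moving the state for free, or from sending it to infinity at a finite price. If $f\ge c/\jb x$ with $c>0$, it holds with $\varrho=c\log\jb x$. Condition (B) is part of the hypotheses of \cite{BDI}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:1}, \ref{ass:2} and \ref{ass:3} the following hold.
\begin{itemize}
\item[(i)] The game has a value $v$. It belongs to $\Wl$ and is the maximal solution of Problem \ref{prb:A}.
\item[(ii)] The stopping rule $\tau_*=\inf\{s\in[t,T]:v(s,X_s)=g(s,X_s)\}$ is optimal:
\[
v(t,x)=\inf_{\pi\in\cA_{t,x}}\cJ_{t,x}(\pi,\tau_*),\qquad(t,x)\in Q .
\]
\item[(iii)] The upper value does not change if $\nu$ is required to be Lipschitz in time.
\item[(iv)] The function $v$ is the only solution of Problem \ref{prb:A} if, in addition,
\begin{equation}\label{eq:power}
c_1\jb x^\gamma\le f\le c_2\jb x^\gamma\quad\text{on $Q$, for some $c_1,c_2>0$ and $\gamma>-1$}.
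\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:compare}
The hypotheses of \cite{BDI} imply Assumptions \ref{ass:1}, \ref{ass:2} and \ref{ass:3}(B) for every $p$. In that paper the probability space is fixed, which for their coefficients gives the same value (Remark \ref{rem:strong}). Their Problem A asks for $\cP u+h=0$ at every point of $\cC\cap\cI$, which for their data follows from ours by interior Schauder theory. Their lower value is written as a supremum over stopping times, but the lower bound is proved with $\tau_*$, which depends on the control. Definition \eqref{eq:values} makes this dependence explicit, and in this reading Theorem \ref{thm:main} contains \cite[Thm.~3.3]{BDI}. We make no claim about a stopper who cannot react to the controlled path.
\end{remark}

\begin{remark}
Part (iv) is a partial answer to the question of uniqueness raised in \cite[Rem.~3.5]{BDI}. Some extra condition is necessary. If $f=g=0$, $h=1$ and $r=0$, then $u=0$ solves Problem \ref{prb:A} because $\cC=\cI=\varnothing$, whereas $v=T-t$.
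\end{remark}

\section{Penalised Problem and A Priori Estimates}\label{sec:pen}
Assumptions \ref{ass:1}--\ref{ass:3} are in force in this section and in the next one. We take $\theta_R$ non-increasing in $R$. The approximating problems carry an index $m\in\N$ and two parameters $\eps$ and $Z$. A constant is called \emph{local} if it has two properties. First, it may depend on a radius $R$ but not on $m,\eps,Z$. Second, it depends on $f$ only through the numbers $L_{R'}$, upper bounds for $f$ on bounded sets and, in case (A), the function $\varrho$ and positive lower bounds for $f$ on bounded sets.

\subsection{A penalised problem}
Take $\xi_m\in C_c^\infty(B_{m+1})$ with $0\le\xi_m\le1$, $|\nabla\xi_m|\le2$ and $\xi_m=1$ on $\overline B_m$. Choose $\delta_m\in(0,1/m)$ such that $(f^2)^{\delta_m}+\frac1m\ge f^2$ on $Q_m$, and set
\begin{gather*}
a_m=\xi_ma^{\delta_m}+(1-\xi_m)I,\qquad F_m=\xi_m\big((f^2)^{\delta_m}+\tfrac1m\big),\\
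(b_m,g_m,h_m)=\xi_m\,(b^{\delta_m},g^{\delta_m},h^{\delta_m}).
\end{gather*}
These functions are smooth, and $F_m,g_m,h_m\ge0$. The following properties are read off from \eqref{eq:moll}, using Jensen's inequality for $|\nabla g_m|^2$.
\begin{itemize}
\item[(D1)] The matrix $a_m$ is $\theta_{R+1}$-elliptic on $Q_R$. The modulus of continuity of $a_m(t,\cdot)$ on $\overline B_R$ is bounded independently of $t,m,\delta_m$. Also $|a_m|+|b_m|^2+g_m+h_m\le C\jb x^2$, with $C$ independent of $m,\delta_m$.
\item[(D2)] If $m>R$, then on $Q_R$
\[
\max\{f^2,|\nabla g_m|^2\}\le F_m\le1+\sup_{Q_{R+1}}f^2,\qquad\partial_tF_m\le L_{R+1},\qquad D^2F_m\le L_{R+1}I .
\]
\item[(D3)] As $m\to\infty$, $(a_m,b_m,h_m)\to(a,b,h)$ in $L^q_{\ell oc}$ for all $q<\infty$, $g_m\to g$ in $\Wl$, and $F_m\to f^2$ locally uniformly.
\item[(D4)] In case (B), $a_m$ and $b_m$ do not depend on $t$, and $F_m$, $g_m-K_0t$, $h_m-K_0t$ are non-increasing in $t$.
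\end{itemize}
We write $\Lambda_m=\partial_t+a_m:D^2$ and $\cP_m=\Lambda_m+b_m\cdot\nabla-r$.

Next we specify how large a perturbation of $a_m$ the linear theory can absorb. Fix a smooth function $\eta:\R^d\to(0,\infty)$ with $|\nabla\eta|\le1$ and
\begin{equation}\label{eq:eta}
\eta(x)\le\min\Big\{\frac{\theta_{k+1}}4,\ \frac1{8N(\theta_{k+1})}\Big\}\qquad\text{for all integers $k$ with }1\le k\le|x|+2 .
\end{equation}
A locally finite sum of small multiples of bump functions will do. Note that $\eta\le\frac14$ and $4\eta I\le a_m$ on $Q$. The next lemma follows from (L1) by freezing the coefficients, and it is proved in Appendix \ref{app:lin}.

\begin{lemma}\label{lem:lin}
{\rm(a)} There is $C=C(m)$ such that, for all $\lambda\ge0$ and $w\in\cW_0$,
\[
\|\eta D^2w\|_p\le\tfrac14\|(\Lambda_m-\lambda)w\|_p+C\big(\|w\|_p+\|\nabla w\|_p\big).
\]
{\rm(b)} Let $\zeta\in C^\infty(Q)$ have compact support $S$. Let $w\in\Wl$ satisfy $(\zeta w)(T,\cdot)=0$ and $|\Lambda_mw|\le2\eta|D^2w|+\Phi$ a.e.\ on $S$, where $\Phi\ge0$. Then
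\[
\|\zeta w\|_{\cW}\le C\,\big\|\Phi+|w|+|\nabla w|\big\|_{L^p(S)},
\]
where $C$ depends on $\zeta$ but not on $m$ or $f$.
\end{lemma}

By (D1) there are a smooth, locally finite partition of unity $(\phi_j)$ on $\R^d$, with supports of diameter at most one, and points $y_j\in\operatorname{supp}\phi_j$ such that $|a_m(t,x)-a_m(t,y_j)|\le\eta(x)$ for $x\in\operatorname{supp}\phi_j$ and all $t,m$. The partition can be chosen independently of $(\delta_m)$. For symmetric $M$ define
\[
\tilde a_m(t,x)=\sum_j\phi_j(x)a_m(t,y_j),\qquad G_m(t,x,M)=\tilde a_m(t,x):M-\eta(x)\big(\jb M-1\big).
\]
We usually omit $(t,x)$. The matrix $\tilde a_m$ is smooth, equals $I$ for $|x|\ge m+2$ and satisfies $|\tilde a_m-a_m|\le\eta$. Unlike $\nabla a_m$, its gradient is bounded on $Q_R$ by a local constant. The function $G_m$ is concave in $M$, with $G_m(0)=0$ and $D_MG_m(M)=\tilde a_m-\eta M/\jb M$. Consequently
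\begin{gather}
|D_MG_m(M)-a_m|\le2\eta,\qquad D_MG_m(M):M\le G_m(M),\label{eq:G1}\\
a_m:M-2\eta|M|\le G_m(M)\le a_m:M+1,\qquad|\nabla_xG_m(M)|\le(1+|\nabla\tilde a_m|)|M| .\label{eq:G2}
\end{gather}
For $\eps\in(0,1]$ and $Z\in(0,\infty)$ the penalised operator is
\begin{equation}\label{eq:cG}
\cG[u]=\min\Big\{\cP_mu+h_m,\ \ \partial_tu+G_m(D^2u)-ru-\tfrac1\eps\big((|\nabla u|^2-F_m)\wedge Z\big)\Big\}.
\end{equation}
The truncation at level $Z$ makes $\cG$ Lipschitz in the gradient. By \eqref{eq:G1}, for $w=u_1-u_2$,
\begin{equation}\label{eq:struct}
\big|\cG[u_1]-\cG[u_2]-\Lambda_mw+rw\big|\le2\eta|D^2w|+C|\nabla w|,\qquad C=C(m,\eps,Z).
\end{equation}

\begin{problem}\label{prb:B}
Find $u\in\cW$ with $\max\{\cG[u],\,g_m-u\}=0$ a.e.\ in $Q$ and $u(T,\cdot)=g_m(T,\cdot)$.\hfill$\blacksquare$
\end{problem}

\subsection{Solution to the penalised problem}
We begin with a comparison principle.

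\begin{lemma}\label{lem:comp}
Let $D=[t_0,t_1]\times\overline B\subset Q$, where $B$ is a ball or $\R^d$, and let $u_1,u_2$ be of class $W^{1,2,p}$ on bounded parts of $D$. Suppose that $\cG[u_1]\ge\cG[u_2]$ a.e.\ on $\{u_1>u_2\}$, and that $u_1\le u_2$ for $t=t_1$ and for $x\in\partial B$. If $B=\R^d$, suppose also that $\limsup_{|x|\to\infty}\sup_t(u_1-u_2)\le0$. Then $u_1\le u_2$ on $D$.
\end{lemma}
\begin{proof}
Let $w=u_1-u_2$. By \eqref{eq:struct}, a.e.\ on $\{w>0\}$ we have $\partial_tw+A:D^2w+\beta\cdot\nabla w\ge0$. Here $A=a_m+2\eta D^2w/|D^2w|\ge\frac12a_m$ and $\beta=C\nabla w/|\nabla w|$, with $0/0=0$. If $w$ were positive somewhere, then for small $\gamma>0$ the function $w-\gamma(t_1-t)$ would attain a positive maximum at a point with $t<t_1$ and $x\in B$. This contradicts (L3).
\end{proof}

\begin{theorem}\label{thm:pen}
Problem \ref{prb:B} has a solution for all $m$, $\eps$ and $Z$.
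\end{theorem}
\begin{proof}
The function $\Theta=\cG[g_m]$ is continuous and vanishes outside $Q_{m+1}$. Let $K=\sup|\Theta|$.

\emph{Step 1.} For $k\in\N$ we solve
\begin{equation}\label{eq:uk}
\cG[u^k]+k(g_m-u^k)^+=0,\qquad u^k-g_m\in\cW_0 .
\end{equation}
For $\lambda>0$ and $w\in\cW_0$ put $\cE[w]=e^{\lambda t}\big(\cG[g_m+e^{-\lambda t}w]-\Theta\big)-(\Lambda_m-\lambda)w$. With $u^k=g_m+e^{-\lambda t}w$, equation \eqref{eq:uk} becomes
\begin{equation}\label{eq:fix}
(\Lambda_m-\lambda)w=-\cE[w]-e^{\lambda t}\Theta-kw^- .
\end{equation}
By (L2), $\|w\|_{(\lambda)}:=\|(\Lambda_m-\lambda)w\|_p$ is an equivalent norm on $\cW_0$. We have $\cE[0]=0$. For large $\lambda$, \eqref{eq:struct}, Lemma \ref{lem:lin}(a) and (L2) give
\begin{equation}\label{eq:contr}
\|\cE[w_1]-\cE[w_2]\|_p\le\big(\tfrac12+C\lambda^{-1/2}\big)\|w_1-w_2\|_{(\lambda)},
\end{equation}
with $C$ independent of $\lambda$ and $k$. Likewise $\|kw_1^--kw_2^-\|_p\le Ck\lambda^{-1/2}\|w_1-w_2\|_{(\lambda)}$. For $\lambda$ large, depending on $k$, the contraction principle solves \eqref{eq:fix}.

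\emph{Step 2.} Since $\cG[0]=\min\{h_m,F_m/\eps\}\ge0\ge\cG[u^k]$, Lemma \ref{lem:comp} gives $u^k\ge0$. On the set $\{g_m-K/k>u^k\}$ we have $\cG[u^k]\le-K\le\cG[g_m-K/k]$, so the same lemma gives
\begin{equation}\label{eq:low}
u^k\ge g_m-K/k .
\end{equation}
Hence $0\le k(g_m-u^k)^+\le K\mathbf 1_{Q_{m+1}}$. Now write \eqref{eq:fix} with a $\lambda$ that is independent of $k$ and makes the constant in \eqref{eq:contr} at most $\frac34$. We obtain
\[
\|e^{\lambda t}(u^k-g_m)\|_{(\lambda)}\le4e^{\lambda T}\|\Theta+k(g_m-u^k)^+\|_p ,
\]
so $(u^k)$ is bounded in $\cW$. A subsequence converges, weakly in $\cW$ and in each $C^{0,1}(Q_R)$, to a function $u\ge g_m$ with $u(T,\cdot)=g_m(T,\cdot)$.

\emph{Step 3.} Let $\zeta$ be smooth with compact support in $\{u>g_m\}$. On that support $\cG[u^k]=\cG[u^l]=0$ for large $k,l$. By \eqref{eq:struct} and Lemma \ref{lem:lin}(b) applied to $u^k-u^l$, the sequence $(\zeta u^k)$ is Cauchy in $\cW$. Therefore $\cG[u]=0$ a.e.\ on $\{u>g_m\}$.

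On $\{u=g_m\}$ we have $\cG[u]=\Theta$ a.e. It remains to show that $u(t_0,x_0)>g_m(t_0,x_0)$ whenever $t_0<T$ and $\Theta(t_0,x_0)>0$. Let
\[
D=[t_0,t_0+\rho^2]\times\overline B_\rho(x_0),\qquad\varphi=\gamma\big(\rho^2-|x-x_0|^2-(t-t_0)\big).
\]
For small $\rho,\gamma>0$ and all $k$ we have $\cG[g_m+\varphi-K/k]\ge\cG[g_m+\varphi]\ge0\ge\cG[u^k]$ on $D$. Moreover $\varphi\le0$ for $t=t_0+\rho^2$ and for $|x-x_0|=\rho$. By \eqref{eq:low} and Lemma \ref{lem:comp}, $u^k\ge g_m+\varphi-K/k$ on $D$. In the limit, $(u-g_m)(t_0,x_0)\ge\gamma\rho^2$.
\end{proof}

\subsection{Quadratic growth and time derivative}
For the rest of this section $u$ denotes a solution of Problem \ref{prb:B}.

\begin{lemma}\label{lem:growth}
There is $K_2$, independent of $m,\eps,Z$ and $f$, such that $0\le u\le K_2\jb x^2$. In case {\rm(B)} we also have $\partial_tu\le K_0(1+T)$ a.e.
\end{lemma}
\begin{proof}
We have $u\ge g_m\ge0$. By (D1) there are $C$ and $c$, independent of $m$ and $f$, such that $U=Ce^{c(T-t)}\jb x^2$ satisfies $U\ge g_m$ and $\cG[U]\le\cP_mU+h_m\le0$. Since $\cG[u]=0$ a.e.\ on $\{u>U\}$, Lemma \ref{lem:comp} gives $u\le U$.

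Assume (B), fix $s\in(0,T)$ and set $u_1(t,x)=u(t+s,x)-K_0s(1+T-t)$ for $t\le T-s$. By (D4), $G_m$ does not depend on $t$ and $\cG[u_1](t,x)\ge\cG[u](t+s,x)$. Where $u_1>u$ we have
\[
u(t+s,x)>g_m(t,x)+K_0s\ge g_m(t+s,x),
\]
so $\cG[u_1]\ge0\ge\cG[u]$ a.e.\ on that set. At time $T-s$ we have $u_1\le g_m(T,\cdot)-K_0s\le g_m(T-s,\cdot)\le u$. Lemma \ref{lem:comp} gives $u_1\le u$, and we let $s\to0$.
\end{proof}

\subsection{Gradient bounds}
Set $z=|\nabla u|^2-F_m$, which is continuous on $Q$, and consider the open set
\[
\cO=\big\{|\nabla u|>|\nabla g_m|,\ \ \eps(1+|b_m||\nabla u|)<z<Z\big\}.
\]
At a point where $u=g_m$, the function $(u-g_m)(t,\cdot)$ has a minimum and so $\nabla u=\nabla g_m$. Hence $u>g_m$, and in particular $t<T$, on $\cO$. By \eqref{eq:G2} and $h_m\ge0$, on $\cO$ we also have
\[
G_m(D^2u)-z/\eps<a_m:D^2u+b_m\cdot\nabla u+h_m .
\]
The minimum in \eqref{eq:cG} is therefore attained by the second entry:
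\begin{equation}\label{eq:onO}
\partial_tu+G_m(D^2u)-ru=z/\eps\qquad\text{a.e.\ in }\cO .
\end{equation}
This is the only equation that we shall differentiate. Its linearisation is
\[
\cM=\partial_t+A:D^2-\tfrac2\eps\nabla u\cdot\nabla,\qquad A=D_MG_m(D^2u).
\]
By \eqref{eq:G1}, $\frac12a_m\le A\le\frac32a_m$, so (L3) applies to $\cM$.

\begin{lemma}\label{lem:bern}
The function $z$ is of class $W^{1,2,p}$ locally in $\cO$, and a.e.\ in $\cO$
\begin{equation}\label{eq:bern}
\cM z\ge c|D^2u|^2-C(1+z),\qquad\cM u\le ru+\tfrac1\eps\big(z-2|\nabla u|^2\big).
\end{equation}
The constants $c,C>0$ depend on $m$ but not on $\eps$ or $Z$. On $\cO\cap Q_R$ with $m>R$ they can be taken to be local constants.
\end{lemma}
\begin{proof}
Let $\zeta$ be smooth with compact support in $\cO$, and let $\Delta_s$ be the difference quotient with step $s$ in a coordinate direction $e$. For small $s$, \eqref{eq:onO}, \eqref{eq:G1} and \eqref{eq:G2} show that $w=\Delta_su$ satisfies
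\[
|\Lambda_mw|\le2\eta|D^2w|+C|D^2u(\cdot,\cdot+se)|+r|w|+\eps^{-1}|\Delta_sz|\quad\text{a.e.\ on }\operatorname{supp}\zeta .
\]
Since $D^2u$ and $\nabla z$ belong to $L^p$, the last three terms and $\nabla w$ are bounded in $L^p$ as $s\to0$. Lemma \ref{lem:lin}(b) yields $\zeta u_{x_k}\in\cW$ for each $k$. Thus $D^2u$ is locally bounded in $\cO$, $z$ is locally of class $W^{1,2,p}$, and we may differentiate \eqref{eq:onO}:
\[
\partial_tu_{x_k}+A:D^2u_{x_k}=ru_{x_k}+\eps^{-1}z_{x_k}-(\partial_{x_k}G_m)(D^2u).
\]
Multiplying by $2u_{x_k}$ and summing over $k$ gives
\[
\cM z=2\sum_kA\nabla u_{x_k}\cdot\nabla u_{x_k}+2r|\nabla u|^2-2\nabla u\cdot(\nabla_xG_m)(D^2u)-\partial_tF_m-A:D^2F_m .
\]
The sum is at least $\theta|D^2u|^2$, with $\theta=\theta_{m+2}$ on $Q$ and $\theta=\theta_{R+1}$ on $Q_R$. By \eqref{eq:G2}, the third term is at least $-\frac\theta2|D^2u|^2-C|\nabla u|^2$, and $|\nabla u|^2=z+F_m$. Since $A$ is positive definite, the last two terms are bounded from below in terms of upper bounds for $\partial_tF_m$ and $D^2F_m$. This proves the first inequality. On $Q_R$ the constants are local by (D1), (D2) and the bound on $\nabla\tilde a_m$. The second inequality follows from \eqref{eq:onO} and $A:D^2u\le G_m(D^2u)$.
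\end{proof}

We can now make the truncation in \eqref{eq:cG} inactive.

\begin{proposition}\label{prop:grad}
There is $Z_m\in(0,\infty)$, independent of $\eps\in(0,1]$, such that if $Z=Z_m$ then $z<Z_m$ on $Q$.
\end{proposition}
\begin{proof}
Choose $z_0\ge1$ with $z_0\ge\sup|\nabla g_m|^2$ and such that $y>1+\sup|b_m|\,(y+\sup F_m)^{1/2}$ for all $y>z_0$. Then $\{z_0<z<Z\}\subset\cO$ and $z(T,\cdot)\le z_0$. Let $\mu=2C+1$, with $C=C(m)$ from Lemma \ref{lem:bern}, and take $Z=Z_m:=2z_0e^{\mu T}$. The function $w=e^{-\mu(T-t)}z$ satisfies $\cM w\ge w\ge e^{-\mu T}$ a.e.\ on $\{z_0<z<Z_m\}$.

Since $z$ vanishes at infinity, the set $\{z\ge Z_m\}$ is compact. Suppose that it is not empty, and let $t_1<T$ be the largest time in it. Fix $S\in(t_1,T)$. If $w$ exceeded $z_0$ on $[S,T]\times\R^d$, it would attain its maximum over that strip at a point with $t<T$ and $z_0<z<Z_m$, contrary to (L3). Hence $z\le Z_m/2$ for $t>t_1$, and by continuity also for $t=t_1$. This is a contradiction.
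\end{proof}

\section{Estimates Independent of the Penalisation}\label{sec:unif}
Because $Z_m$ does not depend on $\eps$, we can choose $\eps_m\in(0,1/m]$ so small that
\begin{equation}\label{eq:epsm}
\eps_m\exp\big(\eps_m^{-1/2}\big)\ge Z_m .
\end{equation}
From now on $u_m$ is a solution of Problem \ref{prb:B} with $\eps=\eps_m$ and $Z=Z_m$, and $z_m=|\nabla u_m|^2-F_m$.

\subsection{Bound on the penalty}
The next proposition is the central estimate of the paper.

\begin{proposition}\label{prop:key}
For each $R>0$ there is a local constant $M_1$ such that $z_m\le M_1\eps_m$ on $Q_R$ for all large $m$.
\end{proposition}
\begin{proof}
We drop the index $m$ from $u_m,z_m,\eps_m$. Below $c,C>0$ are local constants that do not depend on the large local constant $M\ge1$, which is chosen last. We first claim that, given $R'>0$, for $M$ and $m$ large
\begin{equation}\label{eq:inO}
Q_{R'}\cap\{z>M\eps\}\subset\cO .
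\end{equation}
Indeed, $z<Z_m$ by Proposition \ref{prop:grad}. At a point of $Q_{R'}$ with $z>0$, (D2) gives $|\nabla u|>|\nabla g_m|$. There we also have $1+|b_m||\nabla u|\le C(1+z)$, which is smaller than $z/\eps$ when $2C\eps\le1$ and $z>2C\eps$. This proves \eqref{eq:inO}.

\emph{Case} (A). After halving $\varrho$ we have $|\nabla\varrho|\le f/2$. Let $y=u+\varrho\ge0$ and $\ell=\sup_{B_R}(K_2\jb x^2+\varrho)$, so that $y\le\ell$ on $Q_R$. Choose $R'>R+1$ such that $\varrho\ge\ell+1$ for $|x|\ge R'-1$. Define
\[
\Psi(s)=M(1+s)+\exp\Big(\frac{s-\ell}{\sqrt\eps}\Big),\qquad w=\frac z\eps-\Psi(y).
\]
Note that $\Psi'\ge M$ and $0\le\Psi''\le\eps^{-1/2}\Psi'$. It is enough to show that $w\le0$ on $Q$, since then $z/\eps\le M(1+\ell)+1$ on $Q_R$.

For $|x|\ge R'-1$ we have $y\ge\ell+1$, so \eqref{eq:epsm} gives $\Psi(y)\ge Z_m/\eps$ and $w<0$. If $w$ is positive somewhere, it therefore attains a positive maximum at a point with $|x|<R'-1$. By \eqref{eq:inO}, a neighbourhood of that point lies in $\cO\cap Q_{R'}$. The inequalities below hold a.e.\ in that neighbourhood.

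We have $|\nabla u|^2>F_m\ge f^2\ge c$. Hence $1+z\le C|\nabla u|^2$, and Lemma \ref{lem:bern} gives $\cM z\ge-C|\nabla u|^2$. Next,
\[
|\nabla y|\le\tfrac32|\nabla u|,\qquad2|\nabla u\cdot\nabla\varrho|\le|\nabla u|f\le\tfrac12\big(|\nabla u|^2+F_m\big).
\]
By Lemmas \ref{lem:growth} and \ref{lem:bern},
\[
\cM y\le C+\tfrac1\eps\Big(z-2|\nabla u|^2+\tfrac12|\nabla u|^2+\tfrac12F_m\Big)\le\Big(C-\frac1{2\eps}\Big)|\nabla u|^2 .
\]
For large $m$ it follows that
\[
\cM\big(\Psi(y)\big)=\Psi'\cM y+\Psi''A\nabla y\cdot\nabla y\le\Psi'\Big(C+\frac C{\sqrt\eps}-\frac1{2\eps}\Big)|\nabla u|^2\le-\frac M{4\eps}|\nabla u|^2 .
\]
Thus $\cM w\ge\eps^{-1}(M/4-C)|\nabla u|^2$. For large $M$ this is bounded from below by a positive constant, which contradicts (L3).

\emph{Case} (B). For $|x|<2R$ let $\Psi(x)=M\big(1-|x|^2/(4R^2)\big)^{-2}$ and $w=z-\eps\Psi$. Direct calculation gives
\[
|\nabla\Psi|\le CM^{-1/2}\Psi^{3/2},\qquad|D^2\Psi|\le CM^{-1}\Psi^2 .
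\]
It is enough to show that $w\le0$, since $\Psi\le2M$ on $\overline B_R$. If $w$ is positive somewhere, it attains a positive maximum in $[0,T]\times B_{2R}$. In a neighbourhood of the maximum point, $q:=z/\eps>\Psi\ge M$. That neighbourhood lies in $\cO$ by \eqref{eq:inO}, and the inequalities below hold a.e.\ in it.

From \eqref{eq:onO} and Lemma \ref{lem:growth} we get $q\le K_0(1+T)+C|D^2u|$. Hence $|D^2u|\ge cq$ if $M\ge2K_0(1+T)$. Also $1+z\le2q$ and $|\nabla u|^2\le Cq$. Lemma \ref{lem:bern} now gives $\cM z\ge(c-CM^{-1})q^2$, whereas
\[
\cM(\eps\Psi)\le C|D^2\Psi|+2|\nabla u||\nabla\Psi|\le CM^{-1/2}q^2 .
\]
For large $M$ we obtain $\cM w\ge\frac c2q^2\ge\frac c2$, again in contradiction with (L3).
\end{proof}

\subsection{Sobolev bound}
The bound on the penalty reduces the remaining estimate to Lemma \ref{lem:lin}.

\begin{theorem}\label{thm:sob}
For each $R>0$ there is a local constant $M_2$ such that $\|u_m\|_{W^{1,2,p}(Q_R)}\le M_2$ for all large $m$.
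\end{theorem}
\begin{proof}
We work on $Q_{R+1}$ with $m$ large. There $u_m$, $|\nabla u_m|$ and $z_m/\eps_m$ are bounded from above by a local constant $C$, by Lemma \ref{lem:growth} and Proposition \ref{prop:key}. Let $w=u_m-g_m\ge0$. On $\{w=0\}$ we have $\Lambda_mw=0$ a.e.

On $\{w>0\}$ both entries in \eqref{eq:cG} are non-negative a.e., and one of them vanishes. Non-negativity of the first gives $\Lambda_mu_m\ge-C$. If the first vanishes, then also $\Lambda_mu_m\le C$. If the second vanishes, then by \eqref{eq:G2}
\[
\Lambda_mu_m\le2\eta|D^2u_m|+ru_m+z_m/\eps_m\le2\eta|D^2u_m|+C .
\]
In all cases $|\Lambda_mw|\le2\eta|D^2w|+C(1+|\partial_tg_m|+|D^2g_m|)$. We conclude by (D3) and Lemma \ref{lem:lin}(b), with $\zeta\in C_c^\infty(B_{R+1})$ equal to one on $B_R$.
\end{proof}

\section{The Variational Inequality}\label{sec:VI}
We first solve Problem \ref{prb:A}. We then bound the lower and upper values, and finally prove Theorem \ref{thm:main}.

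\begin{theorem}\label{thm:exist}
Under Assumptions \ref{ass:1}--\ref{ass:3}, Problem \ref{prb:A} has a solution $u$ such that $0\le u\le K_2\jb x^2$ and each norm $\|u\|_{W^{1,2,p}(Q_R)}$ is bounded by a local constant.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:sob}, a subsequence of $(u_m)$ converges to some $u$, weakly in $W^{1,2,p}(Q_R)$ and strongly in $C^{0,1}(Q_R)$, for every $R$. The limit has the stated bounds. It satisfies $u\ge g$, with equality at time $T$, and $|\nabla u|\le f$ by Proposition \ref{prop:key}. By (D1) and (D3), $\cP_mu_m+h_m\to\cP u+h$ weakly in each $L^p(Q_R)$.

On a compact subset of $\cC$ we have $u_m>g_m$ for large $m$, hence $\cP_mu_m+h_m\ge\cG[u_m]=0$. This gives $\cP u+h\ge0$ a.e.\ on $\cC$.

On a compact set $S\subset\cI$ we have $z_m\le-c<0$ for large $m$. Since $\cG[u_m]\le0$, at a.e.\ point one of the two entries in \eqref{eq:cG} is non-positive. In either case \eqref{eq:G2} gives
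\[
\cP_mu_m+h_m\le\big(|D^2u_m|+C-c/\eps_m\big)^+\quad\text{a.e.\ on }S .
\]
The right-hand side tends to zero in $L^1(S)$, because $(D^2u_m)$ is bounded in $L^p(S)$. Hence $\cP u+h\le0$ a.e.\ on $\cI$.
\end{proof}

The next four results use only Assumption \ref{ass:1} and Assumption \ref{ass:2}(i)--(ii). For an admissible control let $\rho_R=\inf\{s\ge t:X_s\notin B_R\}\wedge T$. Linear growth of $b$ and $\sigma$ gives $\E[\sup_s|X_s|^2]<\infty$. We need a version of Krylov's estimate, and of the It\^o--Krylov formula, that allows singular controls. Bounds of this type are well known (see \cite[Ch.~2]{Kr80} and \cite{BKR}), and a proof is included in Appendix \ref{app:ito}.

\begin{lemma}\label{lem:ito}
Let $|x|<R$, $\pi\in\cA_{t,x}$ and $\tau\in\mathcal T(\pi)$ with $\tau\le\rho_R$. There is $C_R$, independent of $\pi$ and $\tau$, such that for all Borel $\varphi\ge0$
\begin{equation}\label{eq:krylov}
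\E\int_t^\tau\varphi(s,X_s)\,\ud s\le C_R\big(1+\E[\nu_\tau]\big)\|\varphi\|_{L^p(Q_R)} .
\end{equation}
Moreover, for all $w\in\Wl$,
\begin{equation}\label{eq:ito}
w(t,x)=\E\Big[e_\tau w(\tau,X_{\tau-})-\int_t^\tau e_s\cP w(s,X_s)\,\ud s-\int_{[t,\tau)}e_s\,n_s\cdot\nabla w(s,X_s)\circ\ud\nu_s\Big].
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $u$ solve Problem \ref{prb:A} and let $\tau_u=\inf\{s\in[t,T]:u(s,X_s)=g(s,X_s)\}$. Then $u(t,x)\le\cJ_{t,x}(\pi,\tau_u)$ for all $\pi\in\cA_{t,x}$. In particular $u\le\underline v$.
\end{lemma}
\begin{proof}
The terminal condition gives $\tau_u\le T$, and $\tau_u$ is a stopping rule by the d\'ebut theorem. By right-continuity, $u=g$ at $(\tau_u,X_{\tau_u})$. Apply \eqref{eq:ito} with $\tau=\tau_u\wedge\rho_R$. For $s<\tau$ the point $(s,X_s)$ lies in $\cC$, where $-\cP u\le h$ outside a null set. By \eqref{eq:krylov} the process spends no time in that null set. We use $|\nabla u|\le f$ in the last integral of \eqref{eq:ito} and also along the jump at time $\tau$. This gives
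\[
u(t,x)\le\E\Big[e_\tau u(\tau,X_\tau)+\int_t^\tau e_sh(s,X_s)\,\ud s+\int_{[t,\tau]}e_sf(s,X_s)\circ\ud\nu_s\Big].
\]
Almost surely $\rho_R=T$ for large $R$. Let $R\to\infty$, using dominated convergence for the first term and monotone convergence for the other two.
\end{proof}

The upper value is bounded by supersolutions that have some room in the gradient constraint.

\begin{lemma}\label{lem:upper}
Let $w\in\Wl$ satisfy $w\ge g$ and $\inf_tw(t,x)/\jb x^2\to\infty$ as $|x|\to\infty$. Suppose that for each $R$ there is $\kappa>0$ such that
\[
\cP w+h\le0\quad\text{a.e.\ on }Q_R\cap\{|\nabla w|<f+\kappa\}.
\]
Then for all $(t,x)\in Q$ and $\delta>0$ there is $\pi\in\cA_{t,x}$, with $\nu$ Lipschitz, such that $\cJ_{t,x}(\pi,\tau)\le w(t,x)+\delta$ for all $\tau\in\mathcal T(\pi)$. In particular $\overline v\le w$.
\end{lemma}
\begin{proof}
By the growth conditions there is $C_0$ such that, whenever no control is exerted after a stopping time $\rho$,
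\begin{equation}\label{eq:tail}
\E\Big[\sup_{s\in[\rho,T]}g(s,X_s)+\int_\rho^Th(s,X_s)\,\ud s\,\Big|\,\mathcal F_\rho\Big]\le C_0\jb{X_\rho}^2 .
\end{equation}
Fix $R>|x|$ with $w\ge C_0(1+R^2)$ on $[0,T]\times\partial B_R$. Take the corresponding $\kappa$ and let $S=Q_R\cap\{|\nabla w|\ge f+\kappa\}$. For $j\in\N$ consider the feedback
\[
\nu_s=j\int_t^{s\wedge\rho_R}\mathbf 1_S(l,X_l)\,\ud l,\qquad n_s=-\frac{\nabla w}{|\nabla w|}(s,X_s)\ \text{ if }(s,X_s)\in S,
\]
with $n_s$ a fixed unit vector otherwise. Under Assumption \ref{ass:1} the uncontrolled equation has a non-exploding weak solution \cite[Chs.~7 and 10]{SV}. The extra drift $n_s\dot\nu_s$ is bounded and acts only in $Q_R$, where $a$ is uniformly elliptic. Girsanov's theorem therefore produces an admissible control $\pi$ with this feedback and with continuous $X$.

Let $\tau\in\mathcal T(\pi)$ and $\tau'=\tau\wedge\rho_R$. We use $g\le w$ on $\{\tau\le\rho_R\}$, and \eqref{eq:tail} on $\{\tau>\rho_R\}$, where $|X_{\rho_R}|=R$. Together with \eqref{eq:ito} this gives
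\begin{align*}
\cJ_{t,x}(\pi,\tau)&\le\E\Big[e_{\tau'}w(\tau',X_{\tau'})+\int_t^{\tau'}e_s\big(h+jf\mathbf 1_S\big)(s,X_s)\,\ud s\Big]\\
&=w(t,x)+\E\int_t^{\tau'}e_s\big(\cP w+h-j(|\nabla w|-f)\mathbf 1_S\big)(s,X_s)\,\ud s .
\end{align*}
Put $\varphi_j=(\cP w+h-j\kappa/2)^+$. The last bracket is at most $\varphi_j-\frac12j\kappa\mathbf 1_S$ a.e.\ on $Q_R$. By \eqref{eq:krylov},
\[
\cJ_{t,x}(\pi,\tau)\le w(t,x)+C_R\|\varphi_j\|_{L^p(Q_R)}\big(1+\E[\nu_{\tau'}]\big)-\tfrac\kappa2e^{-rT}\E[\nu_{\tau'}].
\]
Since $\varphi_j\to0$ in $L^p(Q_R)$, we can choose $j$ with $C_R\|\varphi_j\|_{L^p(Q_R)}\le\min\{\delta,\frac\kappa2e^{-rT}\}$.
\end{proof}

\begin{proposition}\label{prop:uniq}
Let Assumption \ref{ass:1}, Assumption \ref{ass:2}{\rm(i)--(ii)} and \eqref{eq:power} hold. If $u$ solves Problem \ref{prb:A}, then $u=\underline v=\overline v$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:lower} it is enough to prove $\overline v\le u$. Note that $u\ge g\ge0$. Let $y=u+c_1\jb x^{\gamma+1}/(\gamma+1)$, so that $|\nabla y-\nabla u|\le f$. Almost everywhere on $\cI$ we have $\cP u\le-h\le0$, and therefore
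\[
(\partial_t+\cL)y\le ru+C\jb x^{\gamma+1}\le Cy,\qquad a\nabla y\cdot\nabla y\le C\jb x^{2\gamma+2}\le Cy^2 .
\]
Fix an integer $k\ge2$ with $k(\gamma+1)>2$. Then $(\partial_t+\cL)y^k\le cy^k$ a.e.\ on $\cI$, for some $c$. For $\kappa>0$ the function $w=(1+\kappa)u+\kappa e^{-ct}y^k$ thus satisfies $\cP w+h\le0$ a.e.\ on $\cI$. Outside $\cI$ we have $|\nabla u|=f$, hence $\nabla u\cdot\nabla y\ge0$ and $|\nabla w|\ge(1+\kappa)f$. Since $f$ is bounded away from zero on each $Q_R$, Lemma \ref{lem:upper} gives $\overline v\le w$. Let $\kappa\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
For $\kappa\in(0,1]$ define $f_\kappa\ge0$ by
\[
f_\kappa^2=(1+\kappa)\big(f^2+\kappa\jb x^4\big)=\big(f+\kappa\jb x^2\big)^2+\kappa\big(f-\jb x^2\big)^2 .
\]
Then $f_\kappa\ge f+\kappa\jb x^2$. Assumptions \ref{ass:2} and \ref{ass:3} hold with $f_\kappa$ in place of $f$, and local constants can be chosen independently of $\kappa$. Let $u_\kappa$ be the solution given by Theorem \ref{thm:exist} for the cost $f_\kappa$.

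Along a sequence $\kappa\to0$, the functions $u_\kappa$ converge to some $u$, weakly in $W^{1,2,p}(Q_R)$ and strongly in $C^{0,1}(Q_R)$, for every $R$. The growth bound, the two constraints and the terminal condition pass to the limit. A compact subset of $\{u>g\}$ is eventually contained in $\{u_\kappa>g\}$, and a compact subset of $\{|\nabla u|<f\}$ is eventually contained in $\{|\nabla u_\kappa|<f_\kappa\}$. So the two differential inequalities also pass to the limit, and $u$ solves Problem \ref{prb:A} for the cost $f$.

Let $V=\frac16e^{-ct}\jb x^3$, with $c\ge0$ so large that $\cP V\le0$. Then $|\nabla V|\le\frac12\jb x^2$. Set $w=u_\kappa+\kappa V$. Where $|\nabla w|<f+\kappa/2$ we have $|\nabla u_\kappa|<f+\kappa\jb x^2\le f_\kappa$, so $\cP w+h\le0$ a.e.\ on that set. Lemma \ref{lem:upper} gives $\overline v\le u_\kappa+\kappa V$, using Lipschitz controls only. We let $\kappa\to0$ and apply Lemma \ref{lem:lower} to obtain
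\[
u(t,x)\le\inf_{\pi\in\cA_{t,x}}\cJ_{t,x}(\pi,\tau_u)\le\underline v(t,x)\le\overline v(t,x)\le u(t,x).
\]
Thus $v=u$ is the value, and (ii) and (iii) hold. By Lemma \ref{lem:lower} every solution of Problem \ref{prb:A} lies below $v$, which completes (i). Part (iv) is Proposition \ref{prop:uniq}.
\end{proof}

\begin{remark}\label{rem:strong}
Suppose that $b$ and $\sigma$ are locally Lipschitz in $x$, uniformly in $t$. By Veretennikov's theorem \cite{Ve}, an equation with bounded Borel drift and bounded, Lipschitz, uniformly non-degenerate diffusion coefficient has a strong solution. After localisation to $B_R$, this applies to the feedback in Lemma \ref{lem:upper}. That control can then be realised on any given probability space with a Brownian motion. Theorem \ref{thm:main} therefore holds, with the same $v$, when the probability space is fixed as in \cite{BDI}.
\end{remark}

\section{Short remarks about the assumptions}\label{sec:ex}
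The cost $f$ cannot be as rough as the other data. In both examples below $T=1$, $r=0$, $b=0$ and $a=I$. The first one shows that the bound on $D^2f^2$ in Assumption \ref{ass:2}(iii) cannot be replaced, for all $p$, by spatial $C^{1,\alpha}$ regularity with any fixed $\alpha<1$. This is so even for smooth bounded $g$ and $h$.

\begin{example}
Let $d=2$, $\alpha\in(\frac12,1)$ and $s=(3+\alpha)/2$. Take a non-negative $\xi\in C_c^\infty(B_1)$ with $|\nabla\xi|\le\frac14$ that equals a positive constant near the origin, and let $\psi=\xi|x_2|^s$. Take a smooth $\zeta:\R^2\to[0,1]$ with zero set $\overline B_1$ and equal to one outside $B_2$. Define
\[
u=1+\sin x_1+(1-t)(1+\psi),\qquad g=t(1+\sin x_1),\qquad f^2=|\nabla u|^2+\zeta .
\]
The function $(\partial_{x_2}\psi)^2$ is $|x_2|^{1+\alpha}$ times a smooth function, so $f^2$ is a polynomial in $t$ with $C^{1,\alpha}$ coefficients. On $Q_1$ we have $\partial_{x_1}u\ge\cos x_1-\frac{1-t}4\ge\max\{t\cos x_1,\frac14\}$. It follows that $|\nabla g|\le f$ on $Q$, and that $f$ lies between two positive constants. In particular (A) holds.

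The only unbounded term in $\Delta\psi$ is $s(s-1)\xi|x_2|^{s-2}\ge0$. Hence there is a non-negative $\tilde\xi\in C_c^\infty(B_1)$ with $\tilde\xi\ge\psi+(\Delta\psi)^-$ a.e. Let $h=1+\sin x_1+\tilde\xi$. Then
\[
\cP u+h=\tilde\xi-\psi+(1-t)\Delta\psi\ge0\quad\text{a.e.},
\]
with equality on $\cI=\{|x|>1\}$. Now $u\in W^{1,2,q}_{\ell oc}$ exactly when $q<2/(1-\alpha)$, and $2/(1-\alpha)>d+2$. So $u$ solves Problem \ref{prb:A} with an exponent $q\in(d+2,2/(1-\alpha))$, and Proposition \ref{prop:uniq} with that exponent gives $v=u$. Thus $v\notin W^{1,2,p}_{\ell oc}$ for $p\ge2/(1-\alpha)$.
\end{example}

The second example shows that Assumption \ref{ass:3} cannot be deleted, even when $f^2$ is smooth.

\begin{example}
Let $d=1$, $f=\sqrt t$, $h=\mathbf 1_{\{|x|\ge\sqrt t\}}$ and $g=tu$, where
\[
u(t,x)=1-t+\begin{cases}x^2/2,&|x|\le\sqrt t,\\ \sqrt t\,|x|-t/2,&|x|>\sqrt t.\end{cases}
\]
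Assumptions \ref{ass:1} and \ref{ass:2} hold for every $p$. We have $\cI=\{|x|<\sqrt t\}$ and, a.e.,
\[
\cP u+h=\partial_tu+1=\frac{(|x|-\sqrt t)^+}{2\sqrt t}.
\]
For each $\delta\in(0,1)$, the function $u$ solves Problem \ref{prb:A} on the time interval $[\delta,1]$, where \eqref{eq:power} holds with $\gamma=0$. By Proposition \ref{prop:uniq}, $v=u$ for $t>0$. Hence $\partial_tv\notin L^2(Q_1)$.
\end{example}

\appendix
\section{}

\subsection{Proof of Lemma \ref{lem:lin}}\label{app:lin}
(a) Given $\rho\in(0,1]$, take non-negative functions $\zeta_j\in C^2_c(B_\rho(x_j))$ with $\sum_j\zeta_j^p=1$ that are lattice translates of one function. Their supports have bounded overlap. Let $k_j$ be the integer with $k_j-1\le|x_j|<k_j$, and put $N_j=N(\theta_{l_j})$, where $l_j=\min\{k_j+1,m+2\}$. By (D1), and since $a_m=I$ outside $Q_{m+1}$, the matrix $a_m(\cdot,x_j)$ is $\theta_{l_j}$-elliptic. By \eqref{eq:eta}, $\eta\le1/(8N_j)$ on $B_\rho(x_j)$. Since $N_j\le N(\theta_{m+2})$ and $a_m$ is uniformly continuous, we can choose $\rho$ such that
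\begin{equation}\label{eq:osc}
|a_m(t,x)-a_m(t,x_j)|\le1/(2N_j)\qquad\text{for $x\in B_\rho(x_j)$ and all $t,j$}.
\end{equation}
Apply (L1) to $\zeta_jw$ with $A=a_m(\cdot,x_j)$, and absorb the error by \eqref{eq:osc}. This gives $\|D^2(\zeta_jw)\|_p\le2N_j\|(\Lambda_m-\lambda)(\zeta_jw)\|_p$, and therefore
\[
\|\eta\zeta_jD^2w\|_p\le\tfrac14\|\zeta_j(\Lambda_m-\lambda)w\|_p+C\big\|(|w|+|\nabla w|)\mathbf 1_{B_\rho(x_j)}\big\|_p .
\]
Taking the $\ell^p$ norm in $j$ proves (a). If $w$ is supported in $Q_R$, only the indices with $|x_j|\le R+1$ matter. In that case (D1) allows us to choose $\rho$ and $C$ depending on $R$, but not on $m$ or $\delta_m$.

(b) Let $H=\|\Phi+|w|+|\nabla w|\|_{L^p(S)}$. By the product rule, $\|\Lambda_m(\zeta w)\|_p\le2\|\eta D^2(\zeta w)\|_p+CH$. The compactly supported case of (a), with $\lambda=0$, gives
\[
\|\eta D^2(\zeta w)\|_p\le\tfrac12\|\eta D^2(\zeta w)\|_p+CH .
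\]
Since $\eta$ is bounded away from zero on $S$, this bounds $D^2(\zeta w)$. It then also bounds $\Lambda_m(\zeta w)$ and $\partial_t(\zeta w)$.\qed

\subsection{Proof of Lemma \ref{lem:ito}}\label{app:ito}
For smooth $w$, \eqref{eq:ito} is It\^o's formula with the jump at time $\tau$ removed. It involves only points of $Q_R$, because balls are convex. Let $\mu$ be the measure given by $\int\varphi\,\ud\mu=\E\int_t^\tau\varphi(s,X_s)\,\ud s$. It is carried by $Q_R$, and its time marginal is dominated by Lebesgue measure. Formula \eqref{eq:ito} with $r=0$ gives, for smooth $w$,
\begin{equation}\label{eq:dual}
\Big|\int(\partial_tw+a:D^2w)\,\ud\mu\Big|\le C\big(1+\E[\nu_\tau]\big)\sup_{Q_R}\big(|w|+|\nabla w|\big).
\end{equation}

Let $k_\delta\ge0$ be a mollifier in $x$ supported in $B_\delta$, $\delta<1$, and let $p'=p/(p-1)$. The function $\mu_\delta(s,y)=\E[\mathbf 1_{\{t\le s<\tau\}}k_\delta(X_s-y)]$ is bounded and supported in $Q_{R+1}$, and $\int\varphi*k_\delta\,\ud\mu=\int\varphi\mu_\delta$ for $\varphi\in L^p(Q)$. Approximating $w\in\cW$ by smooth functions in $W^{1,2,p}(Q_{R+1})$, we see that \eqref{eq:dual} also holds for $w*k_\delta$.

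Let $\bar a=\xi a+(1-\xi)I$, where $\xi\in C_c^\infty(\R^d)$ takes values in $[0,1]$ and equals one on $B_{R+1}$. Given $\varphi\in L^p(Q)$, (L2) provides $w\in\cW_0$ with $\partial_tw+\bar a:D^2w=\varphi$ and $\|w\|_{\cW}\le C\|\varphi\|_p$. For a.e.\ time and at all points of $\overline B_R$,
\[
\big|(\partial_t+a:D^2)(w*k_\delta)-\varphi*k_\delta\big|\le\omega_{R+1}(\delta)\,|D^2w|*k_\delta .
\]
We integrate against $\mu$ and use \eqref{eq:dual} and the Sobolev embedding:
\[
\Big|\int\varphi\mu_\delta\Big|\le C\Big(1+\E[\nu_\tau]+\omega_{R+1}(\delta)\|\mu_\delta\|_{L^{p'}}\Big)\|\varphi\|_p .
\]
By duality, $\|\mu_\delta\|_{L^{p'}}\le2C(1+\E[\nu_\tau])$ for small $\delta$. Since $\mu_\delta$ converges weakly to $\mu$, the measure $\mu$ has a density with the same bound. This is \eqref{eq:krylov}.

Finally, for $w\in\Wl$ write \eqref{eq:ito} for the functions $w^\delta$ of \eqref{eq:moll} and let $\delta\to0$. The time integral converges by \eqref{eq:krylov}. The other terms converge because $w^\delta\to w$ in $C^{0,1}(Q_R)$ and $\E[\nu_T]<\infty$.\qed

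\end{document}
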